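\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{notes}[lemma]{Note}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}{\mathbb I}

\title{Gauge theory and reentrant phase boundaries\\ in mean field mixed $p$-spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gauge theory allows the ferromagnetic boundary of a spin glass below the multicritical point to be either vertical or reentrant. We study this alternative in Gaussian mean field Ising models with finitely many $p$-spin interactions, $p\geq2$, whose biases admit a Nishimori line. At the multicritical value of the bias, every magnetized state is proven to have an extensive excess free energy at every lower temperature. If the transition on the Nishimori line precedes the linear instability of the paramagnet, as in every pure model with $p\geq3$, the boundary is therefore strictly reentrant at all temperatures below the multicritical one, including zero. For a general mixture at positive temperature, verticality is equivalent to an explicit condition on the zero-field susceptibility. Near a continuous multicritical point, the alternative is decided by the sign of an explicit number, when that number is nonzero. Both signs occur.
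\end{abstract}

\section{Introduction}

Nishimori's gauge theory \cite{N,N0} shows that a spin glass without ferromagnetic order on the Nishimori line has none at any other temperature with the same couplings. Itoi and Sakamoto \cite{IS} established this for mixed $p$-spin glasses. Below the multicritical point, the ferromagnetic boundary is thus either vertical or reentrant. In the second case, cooling destroys an order that is present on the Nishimori line. Verticality was conjectured by Nishimori and supported by an argument of Kitatani \cite{N0,K}, and the phase diagram in \cite{IS} is drawn accordingly. Simulations in two dimensions indicate a slight reentrance \cite{WHP}. For recent mathematical work on $\pm J$ couplings on graphs, see Pei \cite{Pei}.

Several mean field models agree with the conjecture. Toulouse \cite{Tou} derived a vertical boundary for the Sherrington--Kirkpatrick (SK) model from the constancy of its susceptibility. The boundary is vertical in the random energy model \cite{D}. For the spherical pure $p$-spin model, Jagannath, Lopatto and Miolane \cite{JLM} proved that the zero-temperature threshold equals the threshold on the Nishimori line. The transitions of these last two models are discontinuous, so a discontinuity alone does not cause reentrance. The Ising $p$-spin model has been studied by the replica method \cite{NW}. Nishimori \cite{N26} recently expanded its solution around the triple point and found a reentrant boundary with a vertical tangent. This is the closest earlier work. Variational formulas for the free energy \cite{C14} and the threshold on the Nishimori line \cite{C19} are known rigorously, but we know of no proof of reentrance for these models.

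Here we treat all Ising mixtures of finitely many $p\geq2$ that have a Nishimori line. Let $\xi$ be the covariance function, $\beta_c$ the critical inverse temperature of the unbiased model, and $\mu_c(\beta)$ the bias at which ferromagnetism sets in. The Nishimori line is $\beta=\mu$, and the conjecture reads $\mu_c(\beta)=\beta_c$ for $\beta>\beta_c$. One always has $\beta_c^2\xi''(0)\leq1$. We prove the following.
\begin{itemize}
\item If $\beta_c^2\xi''(0)<1$, then $\mu_c(\beta)>\beta_c$ for every $\beta\in(\beta_c,\infty]$ (Theorem \ref{first}).
\item For any mixture and any finite $\beta>\beta_c$, the equality $\mu_c(\beta)=\beta_c$ holds if and only if $\beta_c\xi''(0)\chi(\beta)=1$, where $\chi$ is the susceptibility of the unbiased model (Theorem \ref{criterion}).
\item If the transition is continuous, the boundary is vertical just below the multicritical point when the number $K$ in (\ref{K}) is positive. It is strictly reentrant there when $K<0$ (Theorem \ref{local}).
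\end{itemize}

All three results rest on Theorem \ref{main}, a strict form of the gauge inequality. Its proof needs no information on the Parisi measure at low temperature. An Ising spin in a large field $x$ points against the field with probability of order $e^{-2\beta x}$. A magnetized state at $\beta>\beta_c$ and one at $\beta_c$ therefore respond differently to a change of the rare large fields. We construct a perturbation of the disorder, of size $\delta$, which helps the first state and harms all states of the second kind by amounts of order $\delta$. Gauge theory says that such disorder has a large deviation rate of order at least $\delta$, whereas the perturbation costs only $O(\delta^2)$. A comparison of linear gain with quadratic cost is familiar from the smoothing inequality of Giacomin and Toninelli \cite{GT}. The passage between biased and unbiased laws at exponential accuracy is the planting method of \cite{ACO}.

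\section{Mean field mixed $p$-spin glasses}

\subsection{Definitions}

Fix a nonempty finite set $Q\subset\{2,3,\dots\}$ and numbers $\Delta_p>0$ for $p\in Q$. For $\sigma\in\{-1,1\}^N$, let
\[
H(\sigma)=-\sum_{p\in Q}\ \sum_{i_1,\dots,i_p=1}^N
\big(N^{(1-p)/2}\Delta_p\,g^p_{i_1\dots i_p}+N^{1-p}\mu_p\big)\sigma_{i_1}\cdots\sigma_{i_p},
\]
where $g=(g^p_{i_1\dots i_p})$ is a standard Gaussian vector. A Nishimori line exists when
\[
\mu_p=\mu\Delta_p^2\qquad(p\in Q)
\]
for a single $\mu\geq0$, and we assume this. The line is then $\beta=\mu$. One may instead sum over $p$-element subsets as in \cite{IS}, with $\Delta_p^2$ and $\mu_p$ multiplied by $p!$. This changes the mean and covariance of $H$ by $O(1)$ and leaves all limiting free energies unchanged.

Write
\[
\xi(q)=\sum_{p\in Q}\Delta_p^2q^p,\qquad
R(\sigma,\tau)=\frac{\sigma\cdot\tau}{N},\qquad m=m(\sigma)=R(\sigma,\one),
\]
where $\one=(1,\dots,1)$. For $x\in\mathbb R^N$ put $v(x)=(N^{(1-p)/2}\Delta_p\,x^{\otimes p})_{p\in Q}$. Then $v(x)\cdot v(x')=N\xi(x\cdot x'/N)$, and
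\[
-H(\sigma)=y\cdot v(\sigma)=g\cdot v(\sigma)+N\mu\xi(m),\qquad y:=g+\mu v(\one).
\]
Let $\PP_\mu$ and $\E_\mu$ denote the law of $y$ and its expectation.

For a function $A$ of the spins and a set $I$ of magnetizations, define
\[
F_\beta(A;I)=\frac1{\beta N}\log\sum_{\sigma:\,m\in I}e^{\beta A(\sigma)},\qquad
F_\infty(A;I)=\frac1N\max_{\sigma:\,m\in I}A(\sigma).
\]
We omit $I$ when $I=[-1,1]$. The Gibbs state of $A$ at $\beta$ has weights proportional to $e^{\beta A}$. At $\beta=\infty$ it is uniform on the maximizers of $A$. Its expectation $\langle\cdot\rangle_A$ satisfies
\begin{equation}
F_\beta(A+B)\geq F_\beta(A)+N^{-1}\langle B\rangle_A. \label{jensen}
\end{equation}
If $A=g\cdot v$ plus a deterministic function, Gaussian concentration gives
\begin{equation}
\PP\big(|F_\beta(A;I)-\E F_\beta(A;I)|>t\big)\leq2e^{-Nt^2/(2\xi(1))}. \label{conc}
\end{equation}

For $\beta\in(0,\infty]$ set
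\[
f_\beta(h)=\lim_{N\to\infty}\E F_\beta(g\cdot v+Nhm),\qquad f_\beta=f_\beta(0),
\]
\[
e_\beta(q)=\lim_{\varepsilon\searrow0}\limsup_{N\to\infty}\E F_\beta(g\cdot v;[q-\varepsilon,q+\varepsilon]).
\]
The first limit exists \cite{Pan,AC17}. The function $e_\beta$ is finite and upper semicontinuous on $[-1,1]$. It is even, because $g\cdot v(\sigma)$ and $g\cdot v(-\sigma)$ have the same law as processes. Covering by short intervals and using (\ref{conc}), we obtain, for continuous $u$ and closed $I$,
\begin{equation}
\limsup_{N\to\infty}\E F_\beta(g\cdot v+Nu(m);I)\leq\max_I(e_\beta+u),
\quad\hbox{with equality if }I=[-1,1]. \label{laplace}
\end{equation}
In particular $\max e_\beta=f_\beta$. The ferromagnetic boundary is
\begin{equation}
\mu_c(\beta)=\inf_{0<q\leq1}\frac{f_\beta-e_\beta(q)}{\xi(q)}. \label{muc}
\end{equation}
Indeed, (\ref{conc}) and (\ref{laplace}) show that $\E\langle m^2\rangle\to0$ in the Gibbs state of $-H$ if $\mu<\mu_c(\beta)$, and that $\limsup_N\E\langle m^2\rangle>0$ if $\mu>\mu_c(\beta)$.

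Finally, $\beta_c\in(0,\infty)$ is the largest $\beta$ at which the unbiased free energy has its annealed value,
\[
\beta f_\beta=\log2+\tfrac12\beta^2\xi(1).
\]

\subsection{Gauge theory with exponential bounds}

For $\tau\in\{-1,1\}^N$, the gauge transformation $y\mapsto y^\tau$ multiplies $y^p_{i_1\dots i_p}$ by $\tau_{i_1}\cdots\tau_{i_p}$. It preserves $\PP_0$, and $y^\tau\cdot v(\sigma)=y\cdot v(\sigma\tau)$. Define
\[
W_\mu(y;I)=2^{-N}\sum_{\sigma:\,m\in I}\exp\big(\mu\,y\cdot v(\sigma)-\tfrac12N\mu^2\xi(1)\big),
\qquad W_\mu=W_\mu(y;[-1,1]).
\]
The function $W_\mu$ is the gauge average of $d\PP_\mu/d\PP_0$. Hence
\begin{equation}
\E_\mu G=\E_0[W_\mu G]\quad\hbox{for every gauge invariant }G\geq0. \label{gauge}
\end{equation}
The next lemma is essentially known \cite{C19}. We include its short proof.

\begin{lemma}\label{plant}
The quantity $N^{-1}\E_\mu\log W_\mu$ tends to zero if $\mu=\beta_c$. Its lower limit is positive if $\mu>\beta_c$.
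\end{lemma}

\noindent\emph{Proof.} Let $X=N^{-1}\log W_\mu$. By (\ref{gauge}), $\E_\mu X\geq0$, and the probabilities of $\{|X|\leq\varepsilon\}$ under $\PP_0$ and $\PP_\mu$ agree within a factor $e^{\varepsilon N}$. Suppose that the mean of $X$ tends to zero along a subsequence under one of these laws. The event then has probability at least $e^{-\varepsilon N}/2$ under the other law. By (\ref{conc}), the mean under that law is $O(\sqrt\varepsilon)$, so it also tends to zero. Finally, $\E_0X$ tends to zero at $\mu=\beta_c$ and has a negative limit for $\mu>\beta_c$. $\Box$

\medskip
In particular, the Nishimori line is ferromagnetic for every $\mu>\beta_c$.

\begin{lemma}\label{exp}
Let $\Omega_y$ be the Gibbs state of $y\cdot v$ at any $\beta\in(0,\infty]$. For $r\in(0,1]$ and $a>0$,
\[
\PP_\mu\Big(\Omega_y(|m|\geq r)\geq\tfrac12,\ \ W_\mu(y;|m|\geq r^2/2)\leq e^{-2aN}\Big)\leq5r^{-2}e^{-aN}.
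\]
\end{lemma}

\noindent\emph{Proof.} By (\ref{gauge}), $\PP_\mu(W_\mu\leq e^{-aN})\leq e^{-aN}$. It suffices to bound by $4r^{-2}e^{-aN}$ the probability that
\begin{equation}
\Omega_y(|m|\geq r)\geq\tfrac12,\qquad W_\mu(y;|m|\geq r^2/2)\leq e^{-aN}W_\mu. \label{event0}
\end{equation}
Take a uniform configuration $\tau$ and put $\bar y=g+\mu v(\tau)$, so that $\bar y^\tau$ has law $\PP_\mu$. Given $\bar y$, the law $\pi$ of $\tau$ is the Gibbs state of $\bar y\cdot v$ at inverse temperature $\mu$. Draw $\sigma$ from $\Omega_{\bar y}$, conditionally independently of $\tau$. The probability of (\ref{event0}) is at most $2\E\,\pi(S)$, where
\[
S=\big\{\tau:\ |R(\sigma,\tau)|\geq r,\ \ \pi\big(|R(\tau,\cdot)|\geq r^2/2\big)\leq e^{-aN}\big\}.
\]
Choose a maximal family $\tau^1,\dots,\tau^k\in S$ with pairwise overlaps less than $r^2/2$ in absolute value. With suitable signs, the Cauchy--Schwarz inequality gives
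\[
k^2r^2\leq N^{-1}\Big|\sum_j\pm\tau^j\Big|^2\leq k+k^2r^2/2,
\]
so $k\leq2r^{-2}$. By maximality, the sets $\{|R(\tau^j,\cdot)|\geq r^2/2\}$ cover $S$. Thus $\pi(S)\leq2r^{-2}e^{-aN}$. $\Box$

\begin{notes}\label{partial}
The same proof applies when only some of the $p$-spin interactions are biased. In that case $W_\mu$ and $\pi$ are formed from the biased interactions alone, while $\Omega_y$ involves all of them.
\end{notes}

\subsection{Absence of magnetized states on the vertical line}

Throughout this subsection $b=\beta_c$, $y=g+bv(\one)$ and $U=y\cdot v$.

We first extract a family of local fields from the disorder. The vectors $v_i=(\partial v/\partial x_i)(\one)$ satisfy
\[
v_i\cdot v(\sigma)=\xi'(m)\sigma_i,\qquad v_i\cdot v_j=\xi'(1)\delta_{ij}+\xi''(1)/N.
\]
Define $\kappa>0$ by $\kappa^2(\xi'(1)+\xi''(1))=1/2$. The matrix $\kappa^2\sum_iv_iv_i^{\mathsf T}$ has norm $1/2$, so we can write
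\[
g=\kappa\sum_iz_iv_i+\tilde g.
\]
Here the $z_i$ are independent standard Gaussians, and $\tilde g$ is a centered Gaussian vector independent of $z$.

Let $\phi$ be a smooth function with $\phi$ and $\phi'$ bounded. Replacing each $z_i$ by $z_i+\delta\phi(z_i)$ turns $y$ into a vector $y_\delta$, with
\begin{equation}
y_\delta\cdot v=U+\delta V,\qquad V(\sigma)=\kappa\xi'(m)\sum_i\phi(z_i)\sigma_i. \label{V}
\end{equation}
We always take $\delta\geq0$ so small that $\delta\|\phi\|_\infty\leq1$ and $\delta\|\phi'\|_\infty\leq1/2$. The map $z\mapsto z+\delta\phi(z)$ is then $2$-Lipschitz, so (\ref{conc}) holds for $U+\delta V$ with $4\xi(1)$ in place of $\xi(1)$.

For a fixed site $i$, let $\sigma^\pm$ be $\sigma$ with $\sigma_i$ set to $\pm1$. The next two lemmas estimate the probability that a spin opposes a large field.

\begin{lemma}\label{cold}
Let $0<\beta_1\leq\beta\leq\infty$ with $\beta_1<\infty$. Let $\langle\cdot\rangle$ be the Gibbs state of $U-N|m-q|$ at $\beta$, where $q\in[-1,1]$. There is $C=C(\xi,\beta_1)$ such that, for $s>0$ and $x\geq0$,
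\[
\E\big[\langle\ind\{\sigma_i=-1,\ m\geq s\}\rangle\,\big|\,z_i=x\big]\leq Ce^{-2\beta_1\kappa\xi'(s)x}.
\]
\end{lemma}

\noindent\emph{Proof.} Given $z_i=x$, the vector $g$ has mean $\kappa xv_i$ and covariance $\mathrm{Id}-\kappa^2v_iv_i^{\mathsf T}$. Its density is at most $\sqrt2$ times that of $\kappa xv_i+g'$, where $g'$ is standard Gaussian. At the cost of this factor, we replace $U-N|m-q|$ by $g'\cdot v+A$, where
\[
A(\sigma)=Nb\xi(m)+\kappa x\xi'(m)\sigma_i-N|m-q|.
\]
Let $\mathcal S$ be the set of configurations of the other spins for which $m(\sigma^-)\geq s$. We may assume it nonempty. On $\mathcal S$,
\[
A(\sigma^+)-A(\sigma^-)\geq t:=2\kappa\xi'(s)x-2.
\]
Separate the monomials in which $i$ occurs an even or an odd number of times, and write $g'\cdot v=U_0+\sigma_iU_1$. The processes $U_0$ and $U_1$ are independent and do not involve $\sigma_i$. The variance of $U_1$ is $N(\xi(1)-\xi(1-2/N))/2\leq\xi'(1)$. Put
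\[
Y=\frac1\beta\log\frac{\sum_{\mathcal S}e^{\beta(U_0+A(\sigma^-)-U_1)}}{\sum_{\mathcal S}e^{\beta(U_0+A(\sigma^-)+U_1)}},
\]
understood as a difference of maxima if $\beta=\infty$. Given $U_0$, this is an odd, $2\sqrt{\xi'(1)}$-Lipschitz function of the Gaussians in $U_1$. Hence $\E e^{\beta_1Y}\leq e^{2\beta_1^2\xi'(1)}$.

For finite $\beta$, the Gibbs probability in question is at most $\min(1,e^{\beta(Y-t)})$. For $\beta=\infty$, it vanishes unless $Y\geq t$. In both cases it is at most $e^{\beta_1(Y-t)}$. $\Box$

\begin{lemma}\label{warm}
Let $\langle\cdot\rangle$ be the Gibbs state of $U+\delta V-N|m-q|$ at $b$, and write $P_z(\cdot)=\E[\langle\ind\{\cdot\}\rangle\,|\,z]$. There is $C=C(\xi)$, independent of $\phi,\delta,q,N$, such that the following holds. If $s>0$, $z_i\geq0$ and $\sum_j|z_j|\leq N$, then
\[
C^{-1}e^{-2b\kappa\xi'(s)z_i}-P_z(|m|>s)\ \leq\ P_z(\sigma_i=-1)\ \leq\ Ce^{-2b\kappa\xi'(s)z_i}+P_z(m<s).
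\]
\end{lemma}

\noindent\emph{Proof.} All constants in this proof depend on $\xi$ only. We have
\[
U+\delta V=\tilde g\cdot v+Nb\xi(m)+\kappa\xi'(m)\sum_j(z_j+\delta\phi(z_j))\sigma_j,
\]
and $\sum_j|z_j+\delta\phi(z_j)|\leq2N$. The Gibbs probability of $\sigma_i=-1$, given the other spins, is therefore
\begin{equation}
\Big(1+\exp\big[2b\kappa\xi'(m)z_i+b\ell(\sigma)+O(1)\big]\Big)^{-1},
\qquad \ell(\sigma)=\tilde g\cdot(v(\sigma^+)-v(\sigma^-)). \label{odds}
\end{equation}
The covariance of $\tilde g\cdot v(\sigma)$ and $\tilde g\cdot v(\tau)$ is
\[
N\xi(R(\sigma,\tau))-N\kappa^2\xi'(m(\sigma))\xi'(m(\tau))R(\sigma,\tau).
\]
It changes by $O(1)$ when one spin of $\sigma$ is flipped. Thus $\ell(\sigma)$ has bounded variance and bounded covariance with every $\tilde g\cdot v(\tau)$.

For fixed $\sigma$, tilting the Gaussian law by $e^{\pm b\ell(\sigma)}$ consequently shifts every $\tilde g\cdot v(\tau)$ by $O(1)$. This changes the Gibbs weight of $\sigma$ by a bounded factor. Summing over $\sigma$ gives
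\[
\E[\langle e^{\pm b\ell}\rangle\,|\,z]\leq C.
\]
The upper bound follows by averaging (\ref{odds}) over $\{m\geq s\}$. For the lower bound, choose $C'$ with $P_z(\ell\leq C')\geq1/2$, and average (\ref{odds}) over $\{\ell\leq C',\,|m|\leq s\}$. $\Box$

\begin{theorem}\label{main}
For every $\beta\in(\beta_c,\infty]$ and every $q\in[-1,1]\setminus\{0\}$,
\[
e_\beta(q)+\beta_c\xi(q)<f_\beta.
\]
\end{theorem}

\noindent\emph{Proof.} Suppose not. Since $e_\beta(0)\leq f_\beta$, the maximum $M$ of $e_\beta+b\xi$ is attained at a nonzero point $m_*$. We may take $m_*>0$, because $e_\beta$ is even and $\xi(q)\leq\xi(|q|)$.

Let $\langle\cdot\rangle_*$ be the Gibbs state of $U-N|m-m_*|$ at $\beta$. By (\ref{laplace}), we can restrict $N$ to a subsequence along which $\E F_\beta(U-N|m-m_*|)\to M$. Also $\E F_\beta(U)\leq M+o(1)$, so (\ref{jensen}) gives
\begin{equation}
\E\langle|m-m_*|\rangle_*\to0. \label{mstar}
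\end{equation}

\medskip\noindent\emph{Step 1. Choice of the perturbation.}
Let $\beta_1=\min(\beta,2b)>b$. Choose $\varepsilon\in(0,m_*)$ such that
\[
\lambda_-:=2b\kappa\xi'(m_*+3\varepsilon)\ <\ \lambda_+:=2\beta_1\kappa\xi'(m_*-\varepsilon).
\]
Let $C$ serve in both Lemma \ref{cold} and Lemma \ref{warm}. For $x_1>0$ put
\[
\eta=e^{-(\lambda_-+\lambda_+)x_1/2},\qquad \eta_1=\frac{\eta\varepsilon}{2(m_*+\varepsilon)}.
\]
Fix $x_1$ so large that
\begin{equation}
2Ce^{-\lambda_+x_1}\leq\eta_1,\qquad C^{-1}e^{-\lambda_-(x_1+1)}\geq\eta. \label{x1}
\end{equation}
Set $\Lambda=2+1/m_*$ and $a_1=\kappa\xi'(m_*)\eta_1$. Since $\xi'(0)=0$, we can next fix $r\in(0,1)$, and then $x_2>0$, such that
\begin{equation}
\kappa\xi'(r)\Lambda\leq a_1/2,\qquad 2Ce^{-2b\kappa\xi'(r^2/4)x_2}\leq\eta_1. \label{x2}
\end{equation}
For $k=1,2$, take a smooth $\phi_k\geq0$ supported in $[x_k,x_k+1]$ with $\E\phi_k(z_1)=1$. In (\ref{V}) we use
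\[
\phi=\phi_1-(1-\eta)\phi_2-\frac{\eta}{m_*+\varepsilon}.
\]
Then $\E|\phi(z_1)|\leq\Lambda$. From now on, constants in $O(\cdot)$ may depend on all these choices, but not on $\delta$, $q$ or $N$. The number $\delta>0$ is chosen last and is held fixed as $N\to\infty$.

For any random Gibbs state, define
\[
d_k=\frac2N\sum_i\E\big[\phi_k(z_i)\langle\ind\{\sigma_i=-1\}\rangle\big]\geq0.
\]
Substituting $\sigma_i=1-2\ind\{\sigma_i=-1\}$ in the terms with $\phi_1$ and $\phi_2$, we obtain for every $q\in[0,1]$
\begin{equation}
\frac{\E\langle V\rangle}N=\kappa\xi'(q)\Big[\eta\Big(1-\frac q{m_*+\varepsilon}\Big)-d_1+(1-\eta)d_2\Big]+O\big(\E\langle|m-q|\rangle\big). \label{response}
\end{equation}

\medskip\noindent\emph{Step 2. The perturbed model is magnetized at $\beta$.}
For the state $\langle\cdot\rangle_*$, Lemma \ref{cold} with $s=m_*-\varepsilon$, together with (\ref{mstar}) and (\ref{x1}), gives $d_1\leq\eta_1+o(1)$. The bracket in (\ref{response}) at $q=m_*$ is therefore at least $\eta_1-o(1)$. By (\ref{jensen}),
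\[
\E F_\beta(U+\delta V)\geq M+a_1\delta-o(1).
\]
On the other hand, (\ref{laplace}) and (\ref{x2}) give
\[
\E F_\beta(U+\delta V;|m|\leq r)\leq M+a_1\delta/2+o(1).
\]
By concentration, with probability tending to one,
\begin{equation}
\Omega_{y_\delta}(|m|\geq r)\geq\tfrac12. \label{E1}
\end{equation}

\medskip\noindent\emph{Step 3. All magnetized states are suppressed at $b$.}
Put $a_2=\kappa\xi'(r^2/2)\eta_1$. For $q\in[r^2/2,1]$, let
\[
u_q(\delta)=\E F_b(U+\delta V-N|m-q|)-f_b,
\]
and let $\langle\cdot\rangle_q$ be the corresponding Gibbs state. We claim that, if $\delta$ is small enough, then for all large $N$
\begin{equation}
u_q(\delta)<-a_2\delta/2\qquad\hbox{for every }q\in[r^2/2,1]. \label{claim}
\end{equation}

Since $f_b$ has its annealed value, $W_b(y;I)=\exp(Nb[F_b(y\cdot v;I)-f_b])$. Lemma \ref{plant} thus gives
\[
u_q(0)\leq o(1),\qquad \E F_b(U+\delta V)-f_b\leq\kappa\xi'(1)\Lambda\delta+o(1).
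\]
Here and below, $o(1)$ is uniform in $q$. Suppose that (\ref{claim}) fails at $q$. The second bound and (\ref{jensen}) imply
\[
\E\langle|m-q|\rangle_q\leq O(\delta)+o(1).
\]
The event $\sum_j|z_j|\leq N$ has probability tending to one. Apply the upper bound of Lemma \ref{warm} with $s=r^2/4$, and its lower bound with $s=m_*+3\varepsilon$. By Markov's inequality, (\ref{x1}) and (\ref{x2}),
\[
d_2\leq\eta_1+O(\delta)+o(1),
\]
\[
d_1\geq2\eta-O(\delta)-o(1)\qquad\hbox{if }q\leq m_*+2\varepsilon.
\]
Up to these errors, the bracket in (\ref{response}) is at most $\eta-2\eta+\eta_1\leq-\eta_1$ when $q\leq m_*+2\varepsilon$. It is at most $-2\eta_1+\eta_1=-\eta_1$ when $q>m_*+2\varepsilon$. In both cases
\[
N^{-1}\E\langle V\rangle_q\leq-a_2+O(\delta)+o(1).
\]
A further use of (\ref{jensen}) gives
\[
u_q(\delta)\leq u_q(0)+\delta N^{-1}\E\langle V\rangle_q\leq-a_2\delta+O(\delta^2)+o(1).
\]
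For small $\delta$ and large $N$, this contradicts the failure of (\ref{claim}).

The penalty $N|m-q|$ vanishes on $\{m=q\}$, and $m$ takes $N+1$ values. Concentration and (\ref{claim}) therefore give
\[
F_b(U+\delta V;m\geq r^2/2)\leq f_b-a_2\delta/3
\]
with probability tending to one.

The same bound holds for $m\leq-r^2/2$. If all $p\in Q$ are even, this follows by spin flip symmetry. Otherwise $c_0=\min_{r^2/2\leq q\leq1}(\xi(q)-\xi(-q))$ is positive. The symmetry in law of $g\cdot v$ then gives
\[
\E F_b(U+\delta V;m\leq-r^2/2)\leq\E F_b(U)-bc_0+O(\delta)\leq f_b-bc_0+O(\delta)+o(1),
\]
which suffices for small $\delta$. Hence, with probability tending to one,
\begin{equation}
W_b(y_\delta;|m|\geq r^2/2)\leq e^{-2aN},\qquad a:=ba_2\delta/8. \label{E2}
\end{equation}

\medskip\noindent\emph{Step 4. The cost of the perturbation.}
Let $\PP'$ be the law of $y_\delta$, and let $\mathcal E$ be the event of Lemma \ref{exp} with $\mu=b$ and the above $r$ and $a$. By (\ref{E1}) and (\ref{E2}), $\PP'(\mathcal E)\to1$. By that lemma, $\PP_b(\mathcal E)\leq5r^{-2}e^{-aN}$.

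The relative entropy of the law of $z_1+\delta\phi(z_1)$ with respect to that of $z_1$ is
\[
\E\Big[\delta z_1\phi(z_1)+\tfrac12\delta^2\phi(z_1)^2-\log(1+\delta\phi'(z_1))\Big]=O(\delta^2),
\]
since $\E z_1\phi(z_1)=\E\phi'(z_1)$. Relative entropy adds over independent coordinates and does not increase under maps. Thus $\mathrm{KL}(\PP'\|\PP_b)=O(\delta^2N)$. The entropy inequality
\[
\PP'(\mathcal E)\log\frac1{\PP_b(\mathcal E)}\leq\mathrm{KL}(\PP'\|\PP_b)+\log2
\]
now yields $ba_2\delta/8\leq O(\delta^2)$. This is false for small $\delta$. $\Box$

\begin{notes}\label{chaos}
Theorem \ref{main} implies an exponential form of temperature chaos in the unbiased model, between $\beta_c$ and any $\beta>\beta_c$. Let $G(y)$ be the probability that independent Gibbs samples at these two temperatures have $|R|\geq r$, where $r>0$. The construction in Lemma \ref{exp} shows that $\E_bG=\E_b\Omega_y(|m|\geq r)$. This is exponentially small by Theorem \ref{main} and (\ref{conc}). By (\ref{gauge}), $\E_0G\leq e^{tN}\E_bG+\PP_0(W_b<e^{-tN})$, which is exponentially small for small $t>0$. The link between reentrance and chaos was pointed out in \cite{NOO}.
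\end{notes}

\section{Shape of the phase boundary}

\subsection{Known results on the Parisi formula}

For finite $\beta$ and a probability measure $\nu$ on $[0,1]$, put $c(q)=\beta\nu([0,q])$. Let $\Phi=\Phi_\nu$ solve
\[
\partial_q\Phi=-\tfrac12\xi''(q)\big(\Phi_{xx}+c(q)\Phi_x^2\big),\qquad
\Phi(1,x)=\beta^{-1}\log(2\cosh\beta x).
\]
Let $dX_q=\xi''(q)c(q)\Phi_x(q,X_q)\,dq+\sqrt{\xi''(q)}\,dB_q$ with $X_0=0$, where $B$ is a Brownian motion. Define
\[
D(q)=\E\,\Phi_x(q,X_q)^2-q,\qquad S(q)=\int_0^q\xi''(s)D(s)\,ds.
\]
We use the following published facts.
\begin{itemize}
\item[(P1)] The Parisi formula \cite{Gue,Tal,Pan} holds:
\[
f_\beta(h)=\min_\nu\Big[\Phi_\nu(0,h)-\frac12\int_0^1q\xi''(q)c(q)\,dq\Big].
\]
\item[(P2)] The function $\Phi$ is even in $x$. Each $x$-derivative of positive order is bounded, uniformly in $(q,x,\nu)$ and locally uniformly in $\beta$. The function and these derivatives depend continuously on $(\beta,\nu)$, with the weak topology on $\nu$, uniformly in $(q,x)$ \cite{AC15a,JT16}.
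\item[(P3)] At $h=0$ the minimizer $\nu_\beta$ is unique \cite{AC15b}, and its support contains $0$ \cite{AC15a}. A measure is this minimizer if and only if it is supported on the maximizers of its own function $S$ \cite{JT17}.
\item[(P4)] Formula (P1) holds at $\beta=\infty$, with terminal value $|x|$ and a minimum over nonnegative, nondecreasing, integrable $c$ on $[0,1)$ \cite{AC17}. For each such $c$, the function $\Phi(0,\cdot)$ is even and twice continuously differentiable \cite{CHL}.
\end{itemize}

By (P3), for $\nu=\nu_\beta$ we have $S\leq0$, and $S=D=0$ on the support. For $\nu=\delta_0$,
\begin{equation}
D(q)=\psi(\beta^2\xi'(q))-q,\qquad \psi(s)=\E\tanh^2(s+\sqrt s\,Z), \label{RS}
\end{equation}
where $Z$ is standard Gaussian. The measure $\delta_0$ gives the annealed value in (P1), so it is the minimizer at $\beta_c$. The condition $D'(0)\leq0$ there gives $\beta_c^2\xi''(0)\leq1$. Equality means that the paramagnet becomes linearly unstable exactly at $\beta_c$.

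For finite $\beta$, define the susceptibility by $\chi(\beta)=\partial_x^2\Phi_{\nu_\beta}(0,0)$. It\^o's formula and (P3) give the familiar expression $\chi(\beta)=\beta(1-\int q\,d\nu_\beta)>0$.

\subsection{Reentrance and verticality}

Denote the ratio in (\ref{muc}) by $\rho_\beta(q)$. It is lower semicontinuous on $(0,1]$. For $\beta>\beta_c$, Theorem \ref{main} says that $\rho_\beta>\beta_c$ everywhere. Hence $\mu_c(\beta)\geq\beta_c$, and
\begin{equation}
\mu_c(\beta)>\beta_c\quad\Longleftrightarrow\quad\liminf_{q\searrow0}\rho_\beta(q)>\beta_c. \label{reduce}
\end{equation}
Only small magnetizations remain to be studied.

\begin{lemma}\label{small}
For every $\beta\in(0,\infty]$, one has $\liminf_{q\searrow0}\rho_\beta(q)\geq\xi''(0)^{-1/2}$. The right side is $+\infty$ if $\xi''(0)=0$.
\end{lemma}

\noindent\emph{Proof.} First suppose that $\xi''(0)=0$. Use the zero-field minimizer as a trial in (P1) or (P4). This gives $f_\beta(h)\leq f_\beta+Ch^2$ for small $h$. By (\ref{laplace}), $e_\beta(q)\leq f_\beta(h)-hq$. Thus $f_\beta-e_\beta(q)\geq q^2/(4C)$ for small $q$, while $\xi(q)=O(q^3)$.

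Now suppose that $\xi''(0)=2\Delta_2^2>0$. Bias only the two-spin interaction, with $\mu<\xi''(0)^{-1/2}$, and use Note \ref{partial}. For every $r\in(0,1]$,
\[
\E_\mu W_\mu(y;|m|\geq r^2/2)=2^{-N}\sum_{\sigma:\,|m|\geq r^2/2}e^{N\mu^2\Delta_2^2m^2}
\]
is exponentially small, because $\mu^2\Delta_2^2<1/2$. By Markov's inequality and Lemma \ref{exp}, $\Omega_y(|m|<r)>1/2$ with probability tending to one. It follows from (\ref{conc}) and (\ref{laplace}) that
\[
\max_q\big(e_\beta(q)+\mu\Delta_2^2q^2\big)\leq f_\beta+\mu\Delta_2^2r^2.
\]
Let $r\searrow0$. We get $\rho_\beta(q)\geq\mu\Delta_2^2q^2/\xi(q)$, and the right side tends to $\mu$ as $q\searrow0$. $\Box$

\begin{theorem}\label{first}
If $\beta_c^2\xi''(0)<1$, then $\mu_c(\beta)>\beta_c$ for every $\beta\in(\beta_c,\infty]$. This applies in particular to every mixture with $2\notin Q$.
\end{theorem}

\noindent\emph{Proof.} Combine (\ref{reduce}) with Lemma \ref{small}. $\Box$

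\begin{theorem}\label{criterion}
For every mixture and every finite $\beta>\beta_c$, one has $\beta_c\xi''(0)\chi(\beta)\leq1$. If equality holds, then $\mu_c(\beta)=\beta_c$. Otherwise $\mu_c(\beta)>\beta_c$.
\end{theorem}

\noindent\emph{Proof.} By (P2),
\[
\Phi_\nu(0,h)=\Phi_\nu(0,0)+\tfrac12h^2\,\partial_x^2\Phi_\nu(0,0)+O(h^4)
\]
uniformly in $\nu$. By compactness and uniqueness, minimizers at field $h$ converge to $\nu_\beta$ as $h\to0$. Use $\nu_\beta$ for an upper bound in (P1), and these minimizers for a lower bound. This gives
\begin{equation}
f_\beta(h)=f_\beta+\tfrac12\chi(\beta)h^2+o(h^2). \label{chi}
\end{equation}

Put $\lambda=1/(\xi''(0)\chi(\beta))\in(0,\infty]$. Taking $h=q/\chi(\beta)$ in $e_\beta(q)\leq f_\beta(h)-hq$ shows that $\liminf_{q\searrow0}\rho_\beta(q)\geq\lambda$.

Conversely, if $\xi''(0)>0$, then (\ref{muc}) and evenness give $e_\beta(q)\leq f_\beta-\mu_c(\beta)\xi''(0)q^2/2$ for all $q$. By (\ref{laplace}),
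\[
f_\beta(h)\leq f_\beta+\frac{h^2}{2\mu_c(\beta)\xi''(0)}.
\]
Comparison with (\ref{chi}) yields $\beta_c\leq\mu_c(\beta)\leq\lambda$. If $\lambda=\beta_c$, both inequalities are equalities. If $\lambda>\beta_c$, apply (\ref{reduce}). $\Box$

\subsection{Neighborhood of a continuous multicritical point}

We call the transition \emph{continuous} if $\beta_c^2\xi''(0)=1$ and the function $S$ of $(\beta_c,\delta_0)$, determined by (\ref{RS}), is negative on $(0,1]$. For such a mixture put
\begin{equation}
\alpha=\frac{\xi'''(0)}{\xi''(0)},\qquad K=4+\frac{\xi''''(0)}{\xi''(0)}-\frac32\alpha^2. \label{K}
\end{equation}

\begin{theorem}\label{local}
Suppose that the transition is continuous and $K\neq0$. There is $\beta_0>\beta_c$ such that, for all $\beta\in(\beta_c,\beta_0)$,
\[
\mu_c(\beta)=\beta_c\ \hbox{ if }K>0,\qquad \mu_c(\beta)>\beta_c\ \hbox{ if }K<0.
\]
\end{theorem}

\noindent\emph{Proof.} Take $\nu=\nu_\beta$, and let $\bar q$ be the largest point of its support. For $\beta>\beta_c$ we have $\bar q>0$ and $S(\bar q)=0$. As $\beta\searrow\beta_c$, (P2) and (P3) give $\nu_\beta\to\delta_0$ and uniform convergence of $S$. Continuity of the transition then forces $\bar q\to0$.

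Evaluate all derivatives of $\Phi$ at $(q,X_q)$, and set
\[
A_0=\E\Phi_{xx}^2,\qquad A_1=\E\Phi_{xxx}^2,\qquad A_2=\E\Phi_{xx}^3.
\]
By It\^o's formula and the differentiated Parisi equation, these functions are Lipschitz, and
\begin{align*}
D'&=\xi''A_0-1, & A_0'&=\xi''(A_1-2cA_2),\\
A_1'&=\xi''\,\E\big[\Phi_{xxxx}^2-6c\,\Phi_{xx}\Phi_{xxx}^2\big], &
A_2'&=\xi''\,\E\big[3\Phi_{xx}\Phi_{xxx}^2-3c\,\Phi_{xx}^4\big].
\end{align*}
In particular $D'(0)=(\beta_c\xi''(0)\chi(\beta))^2-1$. By Theorem \ref{criterion}, the boundary is vertical at $\beta$ if $D'(0)=0$, and strictly reentrant if $D'(0)<0$.

We use the right-continuous version $D''=\xi'''A_0+(\xi'')^2(A_1-2cA_2)$. Its Stieltjes differential is
\[
dD''=T\,dq-2(\xi'')^2A_2\,dc,
\]
\[
T=\xi''''A_0+3\xi''\xi'''(A_1-2cA_2)+(\xi'')^2(A_1'-2cA_2').
\]
As $\beta\searrow\beta_c$, we have $X_q\to0$ in probability, uniformly for $q\leq\bar q$. The derivatives of $\Phi$ converge to those of $\beta_c^{-1}\log\cosh\beta_cx$. Its second, third and fourth derivatives at zero are $\beta_c$, $0$ and $-2\beta_c^3$. With $n(q)=\nu_\beta([0,q])$, we find, uniformly on $[0,\bar q]$,
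\begin{equation}
D''=\alpha-2n(q)+o(1),\qquad T=K+6\big(n(q)-\alpha/2\big)^2+o(1). \label{DT}
\end{equation}
Take $\beta$ sufficiently close to $\beta_c$.

Let $K>0$, and suppose that $D'(0)<0$. Since $D(0)=0$, the function $S$ is negative immediately to the right of $0$. Thus the support has a smallest positive point $q_1$. On $[0,q_1)$ the function $c$ is constant and $T>0$, so $D'$ is strictly convex. Together with $D'(0)<0$ and $D(0)=D(q_1)=0$, this implies $D<0$ on $(0,q_1)$. Hence $S(q_1)<0$, contrary to (P3).

Let $K<0$, and suppose that $D'(0)=0$. Fix $\varepsilon>0$, independently of $\beta$, with $K+6\varepsilon^2<0$. By (\ref{DT}), $D''$ is positive where $n<\alpha/2-\varepsilon$ and negative where $n>\alpha/2+\varepsilon$. On the interval between these sets it is strictly decreasing, because $T<0$, $A_2>0$ and $dc\geq0$. So there is $q_*\in[0,\bar q]$ with $D''>0$ on $[0,q_*)$ and $D''<0$ on $(q_*,\bar q]$. As $D(0)=D'(0)=0$ and $S\leq0$, we must have $q_*=0$. Then $S(\bar q)<0$, again contrary to (P3). $\Box$

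\paragraph{Example: the $2+3$ model.} Let $\xi(q)=q^2/2+tq^3$ with $t\geq0$. We first show that the transition is continuous, with $\beta_c=1$, when $t\leq1/3$. The Cauchy--Schwarz inequality gives
\[
1-\psi(s)=e^{-s/2}\,\E\frac1{\cosh\sqrt sZ}\geq e^{-s/2}\frac{(\E e^{-sZ^2/2})^2}{\E[e^{-sZ^2}\cosh\sqrt sZ]}=e^{-L(s)},
\]
where
\[
L(s)=\frac s2+\log(1+s)-\frac12\log(1+2s)+\frac s{2+4s}.
\]
Differentiation yields
\[
L'(s)=1-\frac{s(1+2s+2s^2)}{(1+s)(1+2s)^2}\leq\frac{1+2s}{1+3s}.
\]
Since $(1+2q)^2(1-q)=1+3q-4q^3$, for $0<q<1$ we have
\[
\frac d{dq}L(q+q^2)\leq\frac{(1+2q)^2}{1+3q}<\frac1{1-q}.
\]
Therefore $\psi(q+q^2)<q$. The function $\psi$ is increasing, so $D<0$ on $(0,1)$ in (\ref{RS}) at $\beta=1$ whenever $t\leq1/3$. This proves the assertion.

For $t>1/3$, the expansion $\psi(s)=s-s^2+O(s^3)$ shows that $D>0$ near zero at $\beta=1$. Hence $\beta_c<1$. Since $K=4-54t^2$, there are three regimes.
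\begin{itemize}
\item For $t<\sqrt{2/27}$, the boundary has a vertical segment starting at the multicritical point.
\item For $\sqrt{2/27}<t\leq1/3$, the transition is continuous, but the boundary is strictly reentrant immediately below that point.
\item For $t>1/3$, the boundary is strictly reentrant at every lower temperature, including zero.
\end{itemize}

\section{Conclusions and discussions}

The gauge inequality leaves room for a magnetized state to coexist with the spin glass along the vertical line $\mu=\beta_c$. Theorem \ref{main} excludes this for every Ising mixture considered here. The boundary can be vertical only through an instability at zero magnetization. At positive temperature, Theorem \ref{criterion} identifies this instability. Toulouse's mechanism for the SK model is therefore the only mechanism for verticality in this class.

Theorem \ref{first} disproves verticality for every Ising pure $p$-spin model with $p\geq3$. Given $\beta>\beta_c$, choose $\mu$ between $\beta_c$ and $\min(\beta,\mu_c(\beta))$. The model is then ferromagnetic at the Nishimori temperature $1/\mu$ and unmagnetized at the lower temperature $1/\beta$. This proves the reentrance found near the triple point in \cite{N26}, and extends it to all lower temperatures. We do not obtain the curvature computed there.

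At $\beta=\infty$ the theorem has a statistical meaning. Consider the spiked tensor model of order $p\geq3$ with a uniform $\pm1$ signal. There is an interval of signal strengths in which a posterior sample correlates with the signal, while the maximum likelihood estimator has vanishing overlap with it. For a spherical signal no such interval exists \cite{JLM}. Our proof uses the Ising nature of the spins in Lemmas \ref{cold} and \ref{warm}.

Some cases remain undecided here. When $\beta_c^2\xi''(0)=1$, we have evaluated the susceptibility criterion only near a continuous transition with $K\neq0$, and we have not determined $\mu_c(\infty)$. We also prove nothing about short-range models. The perturbation (\ref{V}) carries the factor $\xi'(m)$ and so leaves unmagnetized states unaffected. An extension to finite dimensions would need a substitute for this property.

\end{document}
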